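# Learning in Herding Mean Field Games: A Single-Loop Algorithm with Optimal Rate and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to learn an equilibrium of a stationary average-reward mean field game (MFG) in the $\kappa$-herding class of Zeng et al. (2025). The best earlier guarantee known to us is an error of $\widetilde O(k^{-1/4})+O(\sqrt\kappa)$ after $k$ samples, under a Fisher non-degeneracy assumption. We propose a single-loop, single-sample-path method, Threshold-Switching Actor Critic (TSAC-MFG), whose error is $\widetilde O(k^{-1/3})+O(\kappa)$ with high probability. It needs no Fisher assumption, and its constants are polynomial in the problem parameters. On any fixed fully herding game ($\kappa=0$), it also attains the rate $\widetilde O(k^{-1/2})$, with a constant exponential in the number of states, and reaches an exact equilibrium policy in finite time.

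We then show that both exponents in the bound are optimal. There are fully herding games with two actions and $O(\log^2(1/\epsilon))$ states on which every learner needs $\epsilon^{-3}/\mathrm{polylog}(1/\epsilon)$ samples. In addition, no learner with polynomial sample complexity can replace $\kappa$ by a higher power of $\kappa$.

## 1 INTRODUCTION

Mean field games (Huang et al., 2006; Lasry and Lions, 2007) describe a large population through one representative agent and the distribution of the other agents over states. At a mean field equilibrium (MFE), the agent's policy is optimal against this distribution and also generates it. When the dynamics are unknown, an MFE has to be learned from samples. Most finite-sample results assume contraction or monotonicity.

**Existing guarantees for herding MFGs.** Zeng et al. (2025) introduced a different assumption, the $\kappa$-herding condition, which allows several equilibria. They prove two results for their algorithm ASAC-MFG.

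- *Stationarity.* Their Theorem 1 bounds the squared softmax policy gradient, plus the squared errors of the mean field and the critic, by $\widetilde O(k^{-1/2})+O(\kappa)$. This alone does not give an equilibrium, because every nearly deterministic policy has a small softmax gradient.
- *Equilibrium.* Their Corollary 1 deduces an equilibrium error of $\widetilde O(k^{-1/4})+O(\sqrt\kappa)$ when the Fisher matrix is uniformly positive definite. This assumption fails for tabular softmax policies, whose Fisher matrix annihilates the all-ones vector.

We obtain a faster equilibrium guarantee without that assumption, and prove that its exponents cannot be improved.

### 1.1 Main Contributions

1. We improve the bound in Theorem 1 of Zeng et al. (2025) to $\widetilde O(k^{-2/3})+O(\kappa^2)$, using a new algorithm with the same sampling model. Our bound controls the squared *optimality gap*, which dominates the squared gradient up to a constant. It holds with high probability, uniformly in time (Theorem 1).

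2. For $\kappa=0$, the algorithm finds an $\epsilon$-MFE from $\widetilde O(\epsilon^{-2}\min\{\epsilon^{-1},|\mathcal A|^{|\mathcal S|}\})$ samples. Its last policy iterate is eventually an exact equilibrium policy (Corollaries 1 and 2).

3. We prove that the exponent $3$ is optimal among learners with polynomial dependence on the problem parameters. Any $\epsilon^{-2}$ bound must have a constant of order $2^{\Omega(\sqrt{|\mathcal S|})}$ (Theorem 2). The main step is to construct a smooth convex function on a cube that hides a chain of $2^m-1$ estimation problems in dimension $O(m^2)$ and has no approximate stationary point before the end of the chain.

4. We show that reaching an error below a small multiple of $\kappa/|\mathcal S|$ can require exponentially many samples (Theorem 3).

| | Fisher assumption | Single path, single loop | Sample complexity | Error floor |
|---|---|---|---|---|
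| Zeng et al. (2025) | Yes | Yes | $\widetilde O(\epsilon^{-4})$ | $O(\sqrt\kappa)$ |
| **This work, upper bound** | No | Yes | $\widetilde O(\epsilon^{-3})$ | $O(\kappa)$ |
| **This work, lower bounds** | No | Any learner | $\widetilde\Omega(\epsilon^{-3})$ | $\Omega(\kappa/\lvert\mathcal S\rvert)$ with polynomially many samples |

*Table 1: Equilibrium guarantees for herding MFGs.*

### 1.2 Related Work

The closest work is Zeng et al. (2025). We take from it the model, the herding condition, and the use of a policy's return under its own mean field as a potential. Zeng and Doan (2024) recover its rate from a general multi-time-scale analysis. Guo et al. (2019), Yardim et al. (2023) and Akbas et al. (2026) rely on contraction. Huang et al. (2024) give bounds in terms of the complexity of a given model class. For Markov decision processes, single-loop actor-critic methods now attain $\widetilde O(\epsilon^{-2})$ (Kumar et al., 2026; Hamza and Chen, 2026). Theorem 2 shows that this rate does not extend to herding games with polynomial constants.

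Our actor is a form of policy iteration (Howard, 1960). Counting its steps by their gain in a potential is standard in potential games (Monderer and Shapley, 1996). The same count gives the $O(1/k)$ rate of Frank–Wolfe on concave objectives (Yurtsever and Sra, 2022, Lemma 2.1). Our critic analysis combines the Poisson equation method (Benveniste et al., 1990) with an induction in the style of Rakhlin et al. (2012). The way we filter samples is related to rejection sampling for offline evaluation (Mandel et al., 2016).

The lower bound draws on chains of hidden random directions (Arjevani et al., 2023), smoothed maxima of affine functions (Guzmán and Nemirovski, 2015), long hidden paths on a cube (Aldous, 1983), and binary counters for policy iteration (Fearnley, 2010). The difficulty here is to reuse coordinates while keeping the function convex and free of spurious stationary points. Theorem 3 is a reduction from the fixed-point lower bound of Babichenko (2016).

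## 2 FORMULATION

An MFG has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P^\mu(s'\mid s,a)$, and a reward $r(s,a,\mu)\in[0,1]$. Here $\mu\in\Delta_{\mathcal S}$ is the mean field. For a policy $\pi$, let
$$P^{\pi,\mu}(s,s')=\sum_a\pi(a\mid s)\mathcal P^\mu(s'\mid s,a),$$
and let $\nu^{\pi,\mu}$ be its stationary distribution. The average reward, differential value and advantage are
$$J(\pi,\mu)=\sum_{s,a}\nu^{\pi,\mu}(s)\pi(a\mid s)r(s,a,\mu),$$
$$V^{\pi,\mu}(s)=\sum_{t\ge0}\mathbb E\big[r(s_t,a_t,\mu)-J(\pi,\mu)\mid s_0=s\big],$$
$$A^{\pi,\mu}(s,a)=r(s,a,\mu)-J(\pi,\mu)+\sum_{s'}\mathcal P^\mu(s'\mid s,a)V^{\pi,\mu}(s')-V^{\pi,\mu}(s).$$

The induced mean field $\mu^\star(\pi)$ solves $\mu=\nu^{\pi,\mu}$. It is unique under Assumption 2 below. We write
$$\ell(\pi)=J(\pi,\mu^\star(\pi)),\qquad A^\pi=A^{\pi,\mu^\star(\pi)},\qquad \mathrm{Gap}(\pi)=\max_{\pi'}J(\pi',\mu^\star(\pi))-\ell(\pi).$$
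Unmarked norms are Euclidean.

**Definition 1 ($\epsilon$-MFE).** A pair $(\pi,\mu)$ is an $\epsilon$-MFE if $\max_{\pi'}J(\pi',\mu)-J(\pi,\mu)\le\epsilon$ and $\|\mu-\mu^\star(\pi)\|\le\epsilon$.

### 2.1 Herding MFGs

**Definition 2 (Zeng et al., 2025).** An MFG is $\kappa$-herding with constant $\rho>0$ if, for all policies $\pi,\pi'$,
$$\ell(\pi')-\ell(\pi)\ \ge\ \rho\big(J(\pi',\mu^\star(\pi))-\ell(\pi)\big)-\kappa\|\pi-\pi'\|.\tag{1}$$
It is fully herding if $\kappa=0$.

The analysis of ASAC-MFG applies (1) to small gradient steps. But (1) also holds for distant policies. A full change of action with advantage $\epsilon$ therefore raises $\ell$ by order $\epsilon$, as long as $\epsilon\gg\kappa$. There can be only $O(1/\epsilon)$ such changes, and each takes $\widetilde O(\epsilon^{-2})$ samples to detect. Our algorithm is built on this count.

## 3 ALGORITHM

We use the sampling model of Zeng et al. (2025). In state $s_k$, the learner chooses an action $a_k$ and a mean field $\hat\mu$. It observes $r(s_k,a_k,\hat\mu)$ and moves to $s_{k+1}\sim\mathcal P^{\hat\mu}(\cdot\mid s_k,a_k)$. The trajectory is never reset.

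The actor holds a deterministic policy $\pi:\mathcal S\to\mathcal A$, while actions are drawn uniformly. To recover on-policy information, we keep a *bookmark* $b\in\mathcal S$ and call iteration $k$ *active* if $s_k=b$. The bookmark advances only when an active iteration takes the action $\pi(b)$. Along active iterations it then follows a lazy version of $P^{\pi,\hat\mu}$, which has the same stationary distribution.

Let $\mathcal E_\perp=\{V:\mathbf 1^\top V=0\}$, and let $\Pi$ denote Euclidean projection. The critic holds an estimate $z=(\hat\mu,\hat J,\hat V,\hat A)$ in
$$Z=\Delta_{\mathcal S}\times[0,1]\times\{V\in\mathcal E_\perp:\|V\|\le B_V\}\times[-B_A,B_A]^{\mathcal S\times\mathcal A},\qquad B_A=1+2B_V.$$
Its target is
$$z^\pi=\big(\mu^\star(\pi),\ \ell(\pi),\ \Pi_{\mathcal E_\perp}V^{\pi,\mu^\star(\pi)},\ A^\pi\big).$$
Given a transition $(s,a,s')$, put $I=|\mathcal A|\,\mathbf 1\{a=\pi(s)\}$ and $\mathrm{td}=r(s,a,\hat\mu)-\hat J+\hat V(s')-\hat V(s)$. With $e_s$ and $e_{s,a}$ denoting coordinate vectors, the update direction is
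$$G^\pi(z,s,a,s')=\Big(e_s-\hat\mu,\ \ I\,(r(s,a,\hat\mu)-\hat J),\ \ I\cdot\mathrm{td}\cdot e_s,\ \ (\mathrm{td}-\hat A(s,a))\,e_{s,a}\Big).\tag{2}$$

For a failure probability $\zeta\in(0,1)$, let $\Lambda_k=\log(2(k+2)^4/\zeta)$.

**Algorithm 1: Threshold-Switching Actor Critic (TSAC-MFG)**

Initialize any deterministic $\pi$, any $z\in Z$, $b=s_1$, $n=0$ and $\bar R=\infty$. For $k=1,2,\dots$:

1. **Sample.** Draw $a_k$ uniformly. Observe the reward and $s_{k+1}$ under $\hat\mu$. If $s_k\ne b$, go to the next iteration.
2. **Counter and radius.** Set $n\leftarrow n+1$ and $R\leftarrow\sqrt{K\Lambda_k/n}$.
3. **Mean field and critic.** Set $z\leftarrow\Pi_Z\big(z+\frac{1}{\gamma(n+1)}G^\pi(z,s_k,a_k,s_{k+1})\big)$.
4. **Bookmark.** If $a_k=\pi(s_k)$, set $b\leftarrow s_{k+1}$.
5. **Actor.** If $\hat A(s,a)>2R$ for some $(s,a)$, pick one such pair and *switch*: set $\pi(s)\leftarrow a$ and $n\leftarrow0$. Otherwise, if $R<\bar R$, store $(\bar\pi,\bar z,\bar R)\leftarrow(\pi,z,R)$.

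The output after $k$ samples is the stored tuple, denoted by $\bar\pi_k$, $\bar z_k=(\bar\mu_k,\bar J_k,\bar V_k,\bar A_k)$ and $\bar R_k$.

The algorithm draws one sample per iteration and uses $O(|\mathcal S||\mathcal A|)$ memory. A switch restarts the step size, so the run splits into *phases* whose lengths are determined by the data. There is no inner loop of prescribed length or accuracy, and none of $\epsilon,\rho,\kappa$ is an input.

## 4 ASSUMPTIONS & FINITE-TIME ANALYSIS

**Assumption 1 (Uniform Geometric Ergodicity).** Every $P^{\pi,\mu}$ is irreducible and aperiodic. There are $C_0\ge1$ and $C_1\in(0,1)$ with $d_{TV}((P^{\pi,\mu})^t(s,\cdot),\nu^{\pi,\mu})\le C_0C_1^t$ for all $\pi,\mu,s,t$.

**Assumption 2 (Estimability of Induced Mean Field).** There is $\delta\in(0,1)$ with $\|\nu^{\pi,\mu}-\nu^{\pi,\mu'}\|\le\delta\|\mu-\mu'\|$ for all $\pi,\mu,\mu'$.

**Assumption 3 (Lipschitz Continuity).** For all $s,a,\mu,\mu'$, both $|r(s,a,\mu)-r(s,a,\mu')|$ and $d_{TV}(\mathcal P^\mu(\cdot\mid s,a),\mathcal P^{\mu'}(\cdot\mid s,a))$ are at most $L\|\mu-\mu'\|$.

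These are implied by Assumptions 1–3 of Zeng et al. (2025), all of which enter the proof of their Theorem 1.

By irreducibility, continuity and compactness, $\nu_{\min}=\min_{\pi,\mu,s}\nu^{\pi,\mu}(s)$ is positive. The earlier bound also depends on $\nu_{\min}$: testing Lemma 5 of that paper on $e_s-\mathbf 1/|\mathcal S|$ shows that its drift constant is at most $2\nu_{\min}$.

Let $\Gamma\ge2$ be a known integer upper bound on
$$|\mathcal S|,\quad|\mathcal A|,\quad C_0,\quad(1-C_1)^{-1},\quad(1-\delta)^{-1},\quad L,\quad\nu_{\min}^{-1}.$$
We run the algorithm with
$$B_V=\Gamma^3,\qquad\gamma=1/(16\Gamma^5),\qquad K=\Gamma^{c_0},\tag{3}$$
where $c_0$ is a sufficiently large absolute constant.

Throughout, $C\ge1$ denotes a quantity bounded by a fixed power of $\Gamma$, which may change from line to line. In our upper bounds, $\widetilde O$ hides such factors and logarithms. We set $\bar\rho=\min\{\rho,1\}$.

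### 4.1 Main Results

We measure the output by
$$\varepsilon_k^\pi=\mathrm{Gap}(\bar\pi_k)^2,\qquad\varepsilon_k^\mu=\|\bar\mu_k-\mu^\star(\bar\pi_k)\|^2,$$
$$\varepsilon_k^V=\|\Pi_{\mathcal E_\perp}(\bar V_k-V^{\bar\pi_k,\bar\mu_k})\|^2,\qquad\varepsilon_k^J=(\bar J_k-J(\bar\pi_k,\bar\mu_k))^2.$$
The last three are the metrics of Zeng et al. (2025), and the first is stronger than theirs. Indeed, the softmax gradient has entries $\mu^\star(\pi)(s)\pi(a\mid s)A^\pi(s,a)$. Its $\ell_1$ norm is at most $2\max A^\pi$, which is at most $2\,\mathrm{Gap}(\pi)/\nu_{\min}$ by Lemma 3.

**Theorem 1.** *Run Algorithm 1 with parameters (3) on a $\kappa$-herding MFG satisfying Assumptions 1–3. With probability at least $1-\zeta$, for all $k\ge C\Lambda_k$,*
$$\mathrm{Gap}(\bar\pi_k)\le3\bar R_k,\qquad\varepsilon_k^\pi+\varepsilon_k^\mu+\varepsilon_k^V+\varepsilon_k^J\le C\bar R_k^2,\tag{4}$$
*and*
$$\bar R_k\le\frac{4\kappa}{\rho\,\nu_{\min}}+C\min\left\{\Big(\frac{\Lambda_k}{\bar\rho\,k}\Big)^{1/3},\ \Big(\frac{|\mathcal A|^{|\mathcal S|}\Lambda_k}{k}\Big)^{1/2}\right\}.\tag{5}$$

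The learner knows $\bar R_k$, so (4) also provides a stopping rule.

**Corollary 1.** *In the setting of Theorem 1, let $\epsilon\in(0,1)$. With probability at least $1-\zeta$, the pair $(\bar\pi_k,\bar\mu_k)$ is an $(\epsilon+C\kappa/\rho)$-MFE after*
$$\widetilde O\Big(\epsilon^{-2}\min\big\{(\bar\rho\epsilon)^{-1},\ |\mathcal A|^{|\mathcal S|}\big\}\Big)$$
*samples. For a fixed horizon $k\ge2$ and $\zeta=1/k$,*
$$\mathbb E[\varepsilon_k^\pi+\varepsilon_k^\mu+\varepsilon_k^V+\varepsilon_k^J]\le\widetilde O\big((\bar\rho k)^{-2/3}\big)+C\kappa^2/\rho^2.$$

**Corollary 2.** *If $\kappa=0$, then with probability at least $1-\zeta$ the algorithm makes fewer than $|\mathcal A|^{|\mathcal S|}$ switches. Its final policy $\pi_\infty$ satisfies $\mathrm{Gap}(\pi_\infty)=0$, and its current mean field estimate converges to $\mu^\star(\pi_\infty)$ at rate $O(\sqrt{\Lambda_k/k})$.*

## 5 LOWER BOUNDS

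For the lower bounds we allow a stronger learner. In each round it may choose any $(s,a,\mu)$, using its history and its own randomness. It then observes $r(s,a,\mu)$ and a draw from $\mathcal P^\mu(\cdot\mid s,a)$. This covers every single-sample-path method.

Let $\mathcal H(d,\kappa)$ be the class of $\kappa$-herding MFGs with $\rho=1$, $5d$ states and two actions that satisfy Assumptions 1–3 with $\Gamma=32d$. The instances we construct also satisfy Assumptions 1–3 of Zeng et al. (2025).

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$ be an integer, $d=4096m^2$ and $0<\epsilon\le c\,m^{-8}2^{-m}$. For every learner that uses at most*
$$c\,\frac{2^m}{m^{10}\epsilon^2}$$
*samples, there is a game in $\mathcal H(d,0)$ on which it returns an $\epsilon$-MFE with probability at most $1/100$.*

For small $\epsilon$, take the largest admissible $m$. The lower bound becomes $\Omega(\epsilon^{-3}/\log^{18}(1/\epsilon))$, on a class with $\Gamma=O(\log^2(1/\epsilon))$. On that class, Corollary 1 matches it up to logarithmic factors.

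Alternatively, fix $m$ and let $\epsilon\to0$. Then the constant in any $\epsilon^{-2}$ bound must be $2^{\Omega(\sqrt{|\mathcal S|})}$. So both regimes in Corollary 1 occur.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$ and all $0<\kappa\le1/(16d)$. A learner that returns a $(c\kappa/d)$-MFE with probability at least $2/3$ on every game in $\mathcal H(d,\kappa)$ needs at least $2^{cd}$ samples in the worst case.*

Take $d=\lceil\log^2(1/\kappa)\rceil$ and let $\kappa\to0$. It follows that $\mathrm{poly}(\Gamma,1/\kappa)$ samples cannot guarantee an error of $\mathrm{poly}(\Gamma)\,\kappa^{1+c'}$ for any fixed $c'>0$.

## 6 CONCLUSION

With polynomial dependence on the problem parameters, the optimal error for herding MFGs has exponent $1/3$ in the number of samples and exponent $1$ in $\kappa$. A single-loop algorithm attains both from one trajectory.

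Three questions remain. We have not optimized the powers of $\Gamma$, and the threshold $K$ is conservative. The constant in the $\epsilon^{-2}$ regime is only located between $2^{\Omega(\sqrt{|\mathcal S|})}$ and roughly $|\mathcal A|^{|\mathcal S|}$. Finally, our results do not determine the exact rate of ASAC-MFG itself.

---

## A Notations and Frequently Used Identities

For a deterministic policy $\pi$ and $z=(\hat\mu,\hat J,\hat V,\hat A)\in Z$, define
$$g(z,s)=\mathbb E_{a\sim\mathrm{Unif}(\mathcal A),\,s'\sim\mathcal P^{\hat\mu}(\cdot\mid s,a)}\big[G^\pi(z,s,a,s')\big],\qquad\bar G(z)=\sum_s\nu^{\pi,\hat\mu}(s)\,g(z,s).$$
By (2) and Assumptions 2–3, the maps $G^\pi$, $g$ and $\bar G$ are bounded by $C$ and $C$-Lipschitz in $z$.

With $P=P^{\pi,\mu}$ and $\nu=\nu^{\pi,\mu}$, let $\mathsf D^{\pi,\mu}=\sum_{t\ge0}(P^t-\mathbf 1\nu^\top)$. It satisfies
$$(\mathrm{Id}-P)\mathsf D^{\pi,\mu}=\mathrm{Id}-\mathbf 1\nu^\top,\qquad\mathsf D^{\pi,\mu}+\mathbf 1\nu^\top=(\mathrm{Id}-P+\mathbf 1\nu^\top)^{-1}.\tag{6}$$

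### A.1 Mixing Time

Let $\tau=2\Gamma^2$. Then $C_0C_1^\tau\le\Gamma e^{-2\Gamma}\le1/(2\Gamma)$. Hence, for all $\pi,\mu,s,s'$,
$$(P^{\pi,\mu})^\tau(s,s')\ge\tfrac12\nu^{\pi,\mu}(s')\ge1/(2\Gamma).\tag{7}$$

### A.2 Supporting Lemmas

**Lemma 1.** *For every $\pi$, the maps $\mu\mapsto\mathsf D^{\pi,\mu}$, $\mu\mapsto J(\pi,\mu)$ and $\mu\mapsto V^{\pi,\mu}$ are bounded by $C$ and $C$-Lipschitz. Moreover, $z^\pi\in Z$.*

**Lemma 2.** *There is an inner product $\langle\cdot,\cdot\rangle_w$, obtained by weighting the four blocks of $z$, with $\|\cdot\|\le\|\cdot\|_w\le C\|\cdot\|$ and*
$$\langle z-z^\pi,\bar G(z)\rangle_w\le-\gamma\|z-z^\pi\|_w^2$$
*for all deterministic $\pi$ and all $z\in Z$.*

**Lemma 3.** *Every policy satisfies $\nu_{\min}\max A^\pi\le\mathrm{Gap}(\pi)\le\max A^\pi$. Suppose also that $\pi$ is deterministic, $A^\pi(s,a)>0$, and $\pi'$ is obtained by changing the action at $s$ to $a$. Then, under (1),*
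$$\ell(\pi')-\ell(\pi)\ge\rho\,\nu_{\min}A^\pi(s,a)-\sqrt2\,\kappa.$$

### A.3 Games on a Cube

Both lower bounds use the following family. Let $X=[-1,1]^d$. The actions are $\pm1$. There are *decision states* $i\in[d]$ and *record states* $(i,\alpha,y)\in[d]\times\{\pm1\}\times\{0,1\}$. A mean field determines a point $x(\mu)\in X$ by
$$x_i(\mu)=\Pi_{[-1,1]}\Big(4d\sum_{\alpha,y}\alpha\,\mu(i,\alpha,y)\Big).$$
A policy determines $x^\pi\in X$ by $x_i^\pi=\sum_aa\,\pi(a\mid i)$. Every point of $X$ has this form.

Given $\psi:[d]\times\{\pm1\}\times X\to[-\frac14,\frac14]$, define the game $M_\psi$ as follows.

- From any state, with probability $1/2$, move to a uniformly random decision state.
- Otherwise, a record state stays where it is, and a decision state $i$ with action $a$ moves to $(i,\alpha,y)$. Here $\alpha=a$ with probability $3/4$, and independently $y\sim\mathrm{Bernoulli}(\frac12+\psi(i,a,x(\mu)))$.
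- The reward is $y$ in state $(i,\alpha,y)$ and $0$ in decision states.

**Lemma 4.** *Suppose $\psi$ is $\frac1{16d}$-Lipschitz in $x$ for $\|\cdot\|_\infty$. Then $M_\psi$ satisfies Assumptions 1–3 with $\Gamma=32d$, and*
$$J(\pi,\mu)=\frac14+\frac1{2d}\sum_{i,a}\pi(a\mid i)\,\psi(i,a,x(\mu)),\qquad\|x(\mu)-x^\pi\|_\infty\le8d\,\|\mu-\mu^\star(\pi)\|.\tag{8}$$

Fix an integer $m\ge2$. Put $\eta=1/(8m)$ and $\mathrm{Box}(x)=x+[-\eta,\eta]^d$. For a Lipschitz function $f:\mathbb R^d\to\mathbb R$, let $f_\eta(x)=\mathbb Ef(x+\xi)$, where $\xi$ is uniform on $[-\eta,\eta]^d$. Define the linear operator
$$\Psi[f](i,a,x)=\frac1d\big(f_\eta(x)-\langle\nabla f_\eta(x),x\rangle\big)+a\,\partial_if_\eta(x).$$

**Lemma 5.** *The function $f_\eta$ is continuously differentiable. For $x\in X$,*
$$|\Psi[f](i,a,x)|\le24m\sup_{\mathrm{Box}(x)}|f|.$$
*If $f$ is $H$-Lipschitz for $\|\cdot\|_\infty$, then $\Psi[f]$ is $24mH$-Lipschitz in $x\in X$ for the same norm.*

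## B Proof of Main Theorems

### B.1 Intermediate Results

#### B.1.1 Convergence of the Mean Field and Critic Estimates

**Proposition 1.** *With probability at least $1-\zeta/2$, the bound $\|z-z^\pi\|\le R$ holds after Step 3 of every active iteration.*

**Proposition 2.** *Let $N_k$ be the number of active iterations among the first $k$. With probability at least $1-\zeta/2$, we have $k\le C(N_k+\Lambda_k)$ for all $k$.*

#### B.1.2 A Convex Function with a Long Hidden Chain

Let $q=4096m$, $d=mq$ and $T=2^m-1$. Split $x\in\mathbb R^d$ into blocks $x^{(0)},\dots,x^{(m-1)}\in\mathbb R^q$.

For $1\le t\le T$, let $j(t)$ be the position of the lowest 1-bit of $t$. Let $\mathrm{anc}(t)$ be the set of positive integers obtained from $t$ by clearing all bits below some position, and let $\mathrm{anc}(0)=\emptyset$. For example, $\mathrm{anc}(13)=\{8,12,13\}$.

Given *keys* $\omega_1,\dots,\omega_T\in\{\pm1\}^q$, set $\varphi_t(x)=\langle\omega_t,x^{(j(t))}\rangle/q$ and $\varphi_{T+1}=0$. Let $W_j=(j+2)2^j$, so that $\sum_{i<j}W_i=j2^j$ and $W_{j+1}\ge2W_j$. Define
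$$f^{t}=\sum_{u\in\mathrm{anc}(t)}W_{j(u)}(2\varphi_u-1)+\frac18\varphi_{t+1},\qquad f=\max_{0\le t\le T}f^{t},\qquad F=f_\eta.\tag{9}$$

The sum in $f^t$ holds the blocks at the 1-bits of $t$ near their keys. The last term weakly pulls the block at the lowest 0-bit of $t$ toward the next key. In particular, each block occurs in at most one term of $f^t$.

Both $f$ and $F$ are convex. With $H=4m2^m$, each $f^t$ is $H$-Lipschitz for $\|\cdot\|_\infty$ and bounded in absolute value by $H$ on $[-1-\eta,1+\eta]^d$. These bounds remain true if a key is replaced by zero.

For $1\le p\le T$, let $f^{[p]}=\max_{t<p}f^t$. It depends only on $\omega_1,\dots,\omega_p$, and it depends on $\omega_p$ only through the term $\varphi_p/8$ in $f^{p-1}$.

**Proposition 3 (Later keys are hidden).** *Let $x\in X$ satisfy $\varphi_u(x)\le1/8$ for all $u\ge p$. Then no $f^t$ with $t\ge p$ attains the maximum in (9) at any point of $\mathrm{Box}(x)$. In particular, $f=f^{[p]}$ on $\mathrm{Box}(x)$.*

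**Proposition 4 (No early stationary point).** *For any keys, if $x\in X$ and $\varphi_T(x)\le1/8$, then*
$$\mathrm{FW}(x):=\max_{x'\in X}\langle\nabla F(x),x'-x\rangle\ge\frac1{32m^2}.$$

### B.2 Proof of Theorem 1

We work on the events of Propositions 1 and 2. Take $c_0$ large enough that $K\ge B_A^2$. Then no switch occurs when $n=1$. In particular, a tuple is stored in iteration 1, and $\bar R_k^2\le K\Lambda_k$.

**The certificate.** The stored tuple satisfies $\max\bar A_k\le2\bar R_k$ and $\|\bar z_k-z^{\bar\pi_k}\|\le\bar R_k$. By Lemma 3,
$$\mathrm{Gap}(\bar\pi_k)\le\max A^{\bar\pi_k}\le3\bar R_k.$$
By Lemma 1, replacing $\mu^\star(\bar\pi_k)$ with $\bar\mu_k$ moves the targets of $\bar V_k$ and $\bar J_k$ by at most $C\bar R_k$. This proves (4).

**The length of a phase.** Fix $k$ and write $\bar R=\bar R_k$. Up to time $k$, every active iteration without a switch has radius at least $\bar R$. Its counter therefore satisfies $n\le K\Lambda_k/\bar R^2$. So each phase contains at most
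$$1+K\Lambda_k/\bar R^2\le2K\Lambda_k/\bar R^2$$
active iterations up to time $k$.

**The number of phases.** If $\bar R\le4\kappa/(\rho\nu_{\min})$, then (5) holds. Assume otherwise.

Consider a switch at a time $t\le k$, with counter $n\ge2$ and radius $R$. The preceding active iteration had counter $n-1$ and did not switch. Hence
$$\bar R\le\sqrt{K\Lambda_t/(n-1)}\le\sqrt2R.$$
The chosen pair has $A^\pi(s,a)>2R-R\ge\bar R/\sqrt2$. By Lemma 3, the switch raises $\ell$ by at least
$$\frac{\rho\nu_{\min}\bar R}{\sqrt2}-\sqrt2\,\kappa>\frac{\rho\nu_{\min}\bar R}{2\sqrt2}.$$
Since $\ell\in[0,1]$ and no policy can repeat, the number of phases up to time $k$ is at most
$$\min\big\{1+3/(\rho\nu_{\min}\bar R),\ |\mathcal A|^{|\mathcal S|}\big\}.$$

**Conclusion.** Once $k/\Lambda_k$ exceeds twice the constant in Proposition 2, we have $k\le CN_k$. Therefore
$$k\le\frac{C\Lambda_k}{\bar R^2}\min\Big\{1+\frac1{\rho\bar R},\ |\mathcal A|^{|\mathcal S|}\Big\}.$$
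The second entry of the minimum gives the second rate in (5). The first entry gives $\bar R^2\le C\Lambda_k/k$ or $\bar R^3\le C\Lambda_k/(\rho k)$. Since $\Lambda_k\le k$, either inequality implies the first rate in (5). ∎

### B.3 Proof of Theorem 2

**The games.** Set $\theta=256m^2d\epsilon$. For small enough $c$, the hypothesis on $\epsilon$ gives
$$24mH\theta\le1/(16d).\tag{10}$$
By Lemma 5, the function $\psi=\theta\Psi[f]$ meets the conditions of Lemma 4. Writing $x=x(\mu)$, we obtain
$$J(\pi,\mu)=\frac14+\frac\theta{2d}\Big(F(x)+\langle\nabla F(x),x^\pi-x\rangle\Big).\tag{11}$$
By (8), $x(\mu^\star(\pi'))=x^{\pi'}$, so $\ell(\pi')=\frac14+\frac\theta{2d}F(x^{\pi'})$. Convexity of $F$ now gives $J(\pi',\mu^\star(\pi))\le\ell(\pi')$. This is (1) with $\rho=1$ and $\kappa=0$. Thus $M_\psi\in\mathcal H(d,0)$ for every choice of keys.

**An equilibrium reveals the last key.** Let $(\pi,\mu)$ be an $\epsilon$-MFE. By (8), (11) and $\|\nabla F\|_1\le H$,
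$$\epsilon\ge\frac\theta{2d}\big(\mathrm{FW}(x)-8dH\epsilon\big)\ge\frac\theta{2d}\mathrm{FW}(x)-\epsilon,$$
where the second inequality uses (10). Hence $\mathrm{FW}(x)\le4d\epsilon/\theta=1/(64m^2)$. Proposition 4 yields
$$\varphi_T(x(\mu))>1/8.\tag{12}$$

**A surrogate experiment.** Draw the keys independently and uniformly. Put
$$\sigma=4m\theta,\qquad N_0=\lfloor1/(6\sigma^2)\rfloor,\qquad N=TN_0.$$
By (10), $N_0\ge1/(12\sigma^2)$. Since $\sigma=O(m^5\epsilon)$, we get $N=\Omega(2^m/(m^{10}\epsilon^2))$. It therefore suffices to treat learners that use fewer than $N$ samples.

Pad such a run to $N$ rounds, and let the last round query the output mean field. Let $x_k=x(\mu_k)$, where $\mu_k$ is queried in round $k$. Divide the rounds into stages $p=1,\dots,T$, each of length $N_0$.

Let $\mathbb P$ be the joint law of the keys, the learner's randomness and the transcript. Let $\mathbb Q$ be the corresponding law when stage $p$ is answered with $\theta\Psi[f^{[p]}]$ in place of $\psi$.

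All Bernoulli parameters below lie in $[\frac14,\frac34]$, by Lemma 5 and (10). For two such parameters that differ by $\Delta$, the KL and $\chi^2$ divergences are at most $6\Delta^2$. By data processing, the same bounds hold for the resulting next-state distributions. Rewards do not depend on the keys.

**Progress is slow under $\mathbb Q$.** We claim that, for every round $k$ in stage $p$ and every $u\in[p,T]$,
$$\mathbb Q\big(\varphi_u(x_k)>1/8\big)\le2e^{-q/256}.\tag{13}$$

If $u>p$, then $x_k$ is independent of $\omega_u$. Hoeffding's inequality bounds the probability by $e^{-q/128}$.

For $u=p$, let $\tilde f^{[p]}$ be $f^{[p]}$ with $\omega_p$ replaced by zero. Let $\tilde{\mathbb Q}$ be obtained from $\mathbb Q$ by using $\tilde f^{[p]}$ in stage $p$. Under $\tilde{\mathbb Q}$, the point $x_k$ is independent of $\omega_p$, so the event has probability at most $e^{-q/128}$.

On $\mathrm{Box}(x)$, for any $x\in X$, we have $|f^{[p]}-\tilde f^{[p]}|\le(1+\eta)/8\le1/6$. By Lemma 5, the two Bernoulli parameters differ by at most $\sigma$. Let $\mathcal L=d\mathbb Q/d\tilde{\mathbb Q}$, restricted to the keys, the learner's randomness and the responses before round $k$. Conditioning round by round gives
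$$\mathbb E_{\tilde{\mathbb Q}}[\mathcal L^2]\le(1+6\sigma^2)^{N_0}\le e.$$
By Cauchy–Schwarz, the $\mathbb Q$-probability of the event is at most $\sqrt{e\cdot e^{-q/128}}$. This proves (13).

**The two experiments are close.** Consider a round $k$ in stage $p$. By Proposition 3 and Lemma 5, the response laws under $\mathbb P$ and $\mathbb Q$ coincide unless $\varphi_u(x_k)>1/8$ for some $u\ge p$. By (13), this exception has $\mathbb Q$-probability at most $2Te^{-16m}$.

Even in the exceptional case, Lemma 5 shows that the parameters differ by at most $48mH\theta=12H\sigma$. The chain rule for KL divergence and the bound $N\sigma^2\le T/6$ give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le N\cdot2Te^{-16m}\cdot6(12H\sigma)^2\le288T^2H^2e^{-16m}\le4608\cdot64^me^{-16m}<10^{-6}.$$

By (12), (13) and Pinsker's inequality, the success probability averaged over the keys is at most
$$\mathbb P\big(\varphi_T(x_N)>1/8\big)\le2e^{-32}+10^{-3}<1/100.$$
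Some choice of keys does no better than this average. ∎

### B.4 Proof of Theorem 3

We use the fixed-point lower bound of Babichenko (2016), rescaled from $[0,1]^d$ to $X$.

> There are absolute constants $\lambda\ge1$ and $\epsilon_0,c_1>0$ such that the following holds for all large $d$. Suppose a randomized algorithm queries values of an arbitrary map $\phi:X\to X$ that is $\lambda$-Lipschitz for $\|\cdot\|_\infty$, and with probability at least $2/3$ finds $x$ with $\|\phi(x)-x\|_\infty\le\epsilon_0$. Then it makes at least $2^{c_1d}$ queries in the worst case.

Given $\phi$, set $\theta=\kappa/(\lambda+1)$ and $\psi(i,a,x)=\theta a(\phi_i(x)-x_i)$. This function is bounded by $\kappa$ and is $\kappa$-Lipschitz, so Lemma 4 applies. By (8),
$$J(\pi',\mu^\star(\pi))-\ell(\pi')\le\frac\kappa2\|x^\pi-x^{\pi'}\|_\infty\le\kappa\|\pi-\pi'\|.$$
Hence $M_\psi\in\mathcal H(d,\kappa)$. One query to $\phi$ simulates one sample from this game.

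Let $(\pi,\mu)$ be an $\epsilon$-MFE and let $x=x(\mu)$. Comparing $\pi$ with a policy $\pi'$ that has $x^{\pi'}=\phi(x)$ gives
$$\epsilon\ge\frac\theta{2d}\langle\phi(x)-x,\ \phi(x)-x^\pi\rangle\ge\frac\theta{2d}\big(\|\phi(x)-x\|^2-16d^2\epsilon\big).$$
Since $8d\theta\le1$, we get $\|\phi(x)-x\|^2\le4d\epsilon/\theta$. For $\epsilon=c\kappa/d$, the right side equals $4(\lambda+1)c$. Choosing $c\le\min\{c_1,\epsilon_0^2/(4\lambda+4)\}$ completes the reduction. ∎

## C Proof of Corollaries

### C.1 Proof of Corollary 1

By Lemma 1, replacing $\mu^\star(\bar\pi_k)$ with $\bar\mu_k$ changes the return of every policy by at most $C\bar R_k$. So (4) shows that $(\bar\pi_k,\bar\mu_k)$ is a $C\bar R_k$-MFE. Solving (5) for $k$ gives the sample bound.

The four errors are always at most $C$. With $\zeta=1/k$, the failure event therefore adds at most $C/k$ to their expectation. The same deterministic bound covers the case $k<C\Lambda_k$. ∎

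### C.2 Proof of Corollary 2

Work on the events of Propositions 1 and 2. Every switch has positive true advantage, so it strictly increases $\ell$ by Lemma 3. No policy repeats, and there is a final phase.

If this phase starts at time $k_0$, its counter at time $k$ is at least $k/C-\Lambda_k-k_0$. Thus $R=O(\sqrt{\Lambda_k/k})$. After every active iteration of this phase,
$$\mathrm{Gap}(\pi_\infty)\le3R\qquad\text{and}\qquad\|\hat\mu-\mu^\star(\pi_\infty)\|\le R.$$
Both claims follow. ∎

## D Proof of Propositions

### D.1 Proof of Proposition 1

Condition on the history at the start of phase $j$, and let $\pi$ be its policy. Consider the continuation of this phase with switching disabled. It agrees with the actual run until the next switch, and by (7) it has infinitely many active iterations almost surely.

Let $(z_0,b_0)$ be the initial estimate and bookmark, and let $(z_n,b_n)$ be their values after $n$ active iterations. Let $G_n$ be the $n$th update direction, and put $E_n=\|z_n-z^\pi\|_w^2$.

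**A weighted recursion.** The projection $\Pi_Z$ acts on each block separately, so it is nonexpansive for $\|\cdot\|_w$. Define
$$X_n=\langle z_{n-1}-z^\pi,\ G_n-\bar G(z_{n-1})\rangle_w.$$
Lemma 2 gives
$$E_n\le\frac{n-1}{n+1}E_{n-1}+\frac{2X_n}{\gamma(n+1)}+\frac C{(n+1)^2}.$$
Multiplying by $n(n+1)$ and summing,
$$n(n+1)E_n\le\frac2\gamma\sum_{i=1}^niX_i+Cn.\tag{14}$$

**The Markovian noise.** Given the history through active iteration $i-1$, the direction $G_i$ has mean $g(z_{i-1},b_{i-1})$. The bookmark moves with kernel $\mathrm{Id}-(\mathrm{Id}-P^{\pi,\hat\mu_{i-1}})/|\mathcal A|$. Define
$$U(z,s)=|\mathcal A|\sum_{s'}\mathsf D^{\pi,\hat\mu}(s,s')\,g(z,s'),\qquad h(z,s)=\langle z-z^\pi,U(z,s)\rangle_w.$$
By Lemma 1, both maps are bounded by $C$ and $C$-Lipschitz in $z$. By (6), the conditional mean of $U(z_{i-1},b_{i-1})-U(z_{i-1},b_i)$ is $g(z_{i-1},b_{i-1})-\bar G(z_{i-1})$. Hence
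$$Y_i=X_i+h(z_{i-1},b_i)-h(z_{i-1},b_{i-1})$$
is a martingale difference, and $|Y_i|\le C\sqrt{E_{i-1}}$.

Writing $h_i=h(z_i,b_i)$, we have
$$X_i=Y_i+(h_{i-1}-h_i)+\big(h(z_i,b_i)-h(z_{i-1},b_i)\big).$$
The last term is at most $C\|z_i-z_{i-1}\|\le C/i$. Also,
$$\sum_{i\le n}i(h_{i-1}-h_i)=\sum_{i<n}h_i-nh_n\le Cn.$$
Put $\tilde Y_i=2Y_i/\gamma$. By (14), there is a constant $C_*=\Gamma^{O(1)}\ge1$, independent of $K$, such that
$$n(n+1)E_n\le\sum_{i=1}^ni\tilde Y_i+C_*n,\qquad|\tilde Y_i|\le C_*\sqrt{E_{i-1}},\qquad E_0\le C_*.\tag{15}$$

**Concentration.** Take $c_0$ large enough that $K\ge4C_*^2$. Let $\iota_n=\log(2j(j+1)(n+1)(n+2)/\zeta)\ge1$, and define
$$Y_i'=\tilde Y_i\,\mathbf 1\{E_{i-1}\le K\iota_{i-1}/i\}.$$
These are martingale differences, and $|iY_i'|\le C_*\sqrt{K\iota_nn}$ for $i\le n$. By Azuma's inequality,
$$\sum_{i=1}^niY_i'\le C_*\sqrt{2K}\,\iota_n\,n\tag{16}$$
except with probability $e^{-\iota_n}$.

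Suppose (16) holds for all $n\ge1$. We show by induction that $E_n\le K\iota_n/(n+1)$. The case $n=0$ follows from (15). If the claim holds below $n$, then $Y_i'=\tilde Y_i$ for all $i\le n$. So (15) and (16) give
$$(n+1)E_n\le C_*\sqrt{2K}\,\iota_n+C_*\le K\iota_n.$$

Summing over phases and counters, the failure probability is at most
$$\sum_{j,n\ge1}\frac\zeta{2j(j+1)(n+1)(n+2)}=\frac\zeta4.$$
Finally, at iteration $k$ we have $j,n\le k$, so $\iota_n\le\Lambda_k$. Thus $\|z_n-z^\pi\|^2\le E_n\le R^2$. ∎

### D.2 Proof of Proposition 2

Divide time into windows of $\tau+1$ iterations. Until the first active iteration of a window, $b$ and $\hat\mu$ are fixed and the state follows the uniform policy. By (7), given the past, each window contains an active iteration with probability at least $1/(2\Gamma)$.

With $k'=\lfloor k/(\tau+1)\rfloor$, it follows that
$$\mathbb E[e^{-N_k}]\le\Big(1-\frac{1-e^{-1}}{2\Gamma}\Big)^{k'}\le e^{-k'/(4\Gamma)}.$$
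By Markov's inequality, $N_k\ge k'/(4\Gamma)-\Lambda_k$ except with probability $e^{-\Lambda_k}$. These probabilities sum to at most $\zeta/2$. The claim follows from $k\le(\tau+1)(k'+1)$. ∎

### D.3 Proof of Proposition 3

Let $v\in\mathrm{Box}(x)$. For every $u$ we have $|\varphi_u(v)-\varphi_u(x)|\le\eta$. Hence $|\varphi_u(v)|\le1+\eta$, and $\varphi_u(v)\le1/4$ for $u\ge p$.

Given $t\ge p$, let $t'$ be the largest element of $\mathrm{anc}(t)\cup\{0\}$ below $p$. Then $\mathrm{anc}(t')=\mathrm{anc}(t)\cap[1,p)$. Therefore
$$f^t(v)-f^{t'}(v)\le-\frac12\sum_{u\in\mathrm{anc}(t),\,u\ge p}W_{j(u)}+\frac{1+\eta}4\le-1+\frac{1+\eta}4<0.$$
Here we used that the sum contains $u=t$ and that every $W_j\ge2$. ∎

### D.4 Proof of Proposition 4

Let $\lambda_t$ be the probability that $t$ is the smallest maximizing index in (9) at $x+\xi$. Wherever $f$ is differentiable, its gradient equals that of each maximizing piece. Hence
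$$\nabla F(x)=\sum_t\lambda_t\nabla f^t.$$
Write $\lambda_{\ge u}=\sum_{t\ge u}\lambda_t$ and $t_0=\min\{t:\lambda_t>0\}$. Proposition 3 with $p=T$ shows that $t_0<T$.

Let $j_1<\dots<j_\varrho$ be the positions of the 0-bits of $t_0$ in $\{0,\dots,m-1\}$. Obtain $u_i$ from $t_0$ by setting bit $j_i$ and clearing all lower bits. Put $u_{\varrho+1}=2^m$. Then
$$u_1=t_0+1,\qquad u_{i+1}=u_i+2^{j_i}.$$
In Steps 1 and 2, fix $i\le\varrho$ and abbreviate $j=j_i$, $u=u_i$ and $h=1-\varphi_u(x)$.

**Step 1: block $j$ is not close to the key $\omega_u$.** Since $\lambda_{t_0}>0$, some $v\in\mathrm{Box}(x)$ satisfies $f^u(v)\le f^{t_0}(v)$. The two pieces have the same terms for the 1-bits above $j$. Cancelling these terms gives
$$W_j(1-2h-2\eta)\le j2^j(1+2\eta)+\frac{1+\eta}4.$$
Since $4\eta(j+1)\le1/2$, rearranging gives
$$2W_jh\ge2^{j+1}-4\eta(j+1)2^j-\frac{1+\eta}4\ge2^j.$$
Therefore $h\ge1/(2(j+2))\ge1/(4m)$.

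**Step 2: move block $j$ to that key.** Let $x'$ be $x$ with block $j$ replaced by $\omega_u$, and let $\Delta=x'-x$. Because $\omega_u$ is a vertex of the cube, $\|\Delta\|_1=qh$. So $\langle\nabla\varphi_u,\Delta\rangle=h$, and $|\langle\nabla\varphi_{u'},\Delta\rangle|\le h$ for every $u'$.

There are three cases for a piece $t\ge t_0$.

- If $t_0\le t<u$, then bit $j$ of $t$ is zero, and $f^t$ involves block $j$ only when $t+1=u$. Thus $\langle\nabla f^t,\Delta\rangle=\frac h8\mathbf 1\{t=u-1\}$.
- If $u\le t<u+2^j$, then $u\in\mathrm{anc}(t)$, and $\langle\nabla f^t,\Delta\rangle=2W_jh$.
- If $t\ge u+2^j$, then at most one term of $f^t$ involves block $j$, so $\langle\nabla f^t,\Delta\rangle\ge-2W_jh$.

Sum these with weights $\lambda_t$ and divide by $h$. Using Step 1 and $\mathrm{FW}(x)\ge0$, we get
$$2W_{j_i}\big(\lambda_{\ge u_i}-2\lambda_{\ge u_{i+1}}\big)+\frac18\lambda_{u_i-1}\le4m\,\mathrm{FW}(x).\tag{17}$$

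**Step 3: telescope.** Put $S_i=2W_{j_i}\lambda_{\ge u_i}$ for $i\le\varrho$, and $S_{\varrho+1}=0$. Recall that $W_{j_{i+1}}\ge2W_{j_i}$ for $i<\varrho$, and that $\lambda_{\ge2^m}=0$. So (17) implies
$$S_i-S_{i+1}+\tfrac18\lambda_{u_i-1}\le4m\,\mathrm{FW}(x).$$
Summing over the $\varrho\le m$ indices gives
$$4m^2\,\mathrm{FW}(x)\ge S_1+\tfrac18\lambda_{t_0}\ge4(1-\lambda_{t_0})+\tfrac18\lambda_{t_0}\ge\tfrac18.\qquad∎$$

## E Proof of Lemmas

### E.1 Proof of Lemma 1

By Assumption 1, each row of $\mathsf D^{\pi,\mu}$ has $\ell_1$ norm at most $2C_0/(1-C_1)$. The inverse in (6) is therefore bounded by $C$. The matrix being inverted is $C$-Lipschitz in $\mu$, by Assumptions 2 and 3. The identity $B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}$ then shows that $\mathsf D^{\pi,\mu}$ is $C$-Lipschitz.

Let $r^{\pi,\mu}(s)=\sum_a\pi(a\mid s)r(s,a,\mu)$. The claims for $J$ and $V$ follow from $J(\pi,\mu)=\langle\nu^{\pi,\mu},r^{\pi,\mu}\rangle$ and $V^{\pi,\mu}=\mathsf D^{\pi,\mu}r^{\pi,\mu}$.

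Since rewards lie in $[0,1]$, we have $|V^{\pi,\mu}(s)|\le C_0/(1-C_1)\le\Gamma^2$. Hence $\|V^{\pi,\mu}\|\le B_V$ and $|A^{\pi,\mu}|\le B_A$, so $z^\pi\in Z$. ∎

### E.2 Proof of Lemma 2

Number the blocks $\hat\mu,\hat J,\hat V,\hat A$ as $1,2,3,4$. Let $v_i$ be block $i$ of $z-z^\pi$. Write $\nu=\mu^\star(\pi)$ and $P=P^{\pi,\nu}$.

We first show that $\langle v_i,\bar G_i(z)\rangle\le-2\gamma\|v_i\|^2$ whenever all blocks before $i$ equal their targets.

- **Block 1.** Here $\bar G_1=\nu^{\pi,\hat\mu}-\hat\mu$. Assumption 2 bounds the inner product by $-(1-\delta)\|v_1\|^2$.
- **Block 2.** Here $\bar G_2=-v_2$.
- **Block 3.** The Bellman equation gives $\bar G_3=\mathrm{diag}(\nu)(P-\mathrm{Id})v_3$. For a stationary chain with kernel $P$, Minkowski's inequality and (7) give
$$-\langle v_3,\bar G_3\rangle=\tfrac12\mathbb E(v_3(s_1)-v_3(s_0))^2\ge\frac{\mathbb E(v_3(s_\tau)-v_3(s_0))^2}{2\tau^2}\ge\frac{\mathrm{Var}_\nu(v_3)}{2\tau^2}.$$
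  Since $v_3\in\mathcal E_\perp$, we have $\mathrm{Var}_\nu(v_3)\ge\nu_{\min}\|v_3\|^2$. Also $\nu_{\min}/(2\tau^2)\ge2\gamma$.
- **Block 4.** Here $\bar G_4(s,a)=-\nu(s)v_4(s,a)/|\mathcal A|$.

Now let $z$ be arbitrary, and let $M\ge1$ be a Lipschitz constant of $\bar G$ with $M\le C$. Replacing the earlier blocks by their targets and using Young's inequality,
$$\langle v_i,\bar G_i(z)\rangle\le-2\gamma\|v_i\|^2+M\|v_i\|\sum_{j<i}\|v_j\|\le-\frac{3\gamma}2\|v_i\|^2+\frac{3M^2}{2\gamma}\sum_{j<i}\|v_j\|^2.$$

Give block $i$ the weight $w^{i-4}$, where $w=\gamma^2/(6M^2)\le1/2$. These weights lie in $[1,C]$, and $\sum_{i>j}w^{i-4}\le2w\cdot w^{j-4}$. In the weighted sum, the coefficient of $w^{j-4}\|v_j\|^2$ is therefore at most
$$-\frac{3\gamma}2+\frac{3M^2w}\gamma=-\gamma.\qquad∎$$

### E.3 Proof of Lemma 3

Let $\mu=\mu^\star(\pi)$. Average the definition of $A^\pi$ over the stationary state-action law of $\pi'$ under $\mu$. The value terms cancel, leaving the performance difference identity
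$$J(\pi',\mu)-J(\pi,\mu)=\sum_{s,a}\nu^{\pi',\mu}(s)\pi'(a\mid s)A^\pi(s,a).$$
This gives $\mathrm{Gap}(\pi)\le\max A^\pi$.

The Bellman equation gives $\sum_a\pi(a\mid s)A^\pi(s,a)=0$ for every $s$. So if $\pi'$ plays $a$ at $s$ and agrees with $\pi$ elsewhere, the right side above equals $\nu^{\pi',\mu}(s)A^\pi(s,a)$. This proves the lower bound on the gap.

If $\pi$ is deterministic and $A^\pi(s,a)>0$, then $\|\pi-\pi'\|=\sqrt2$. The last claim now follows from (1). ∎

### E.4 Proof of Lemma 4

Every step resets to the same distribution with probability $1/2$. Every state is reachable from that distribution and has a self-loop. So Assumption 1 holds with $C_0=1$ and $C_1=1/2$.

Let $Q_i^{\pi,\mu}(\alpha,y)\ge1/16$ be the law of the record produced from decision state $i$. The balance equations give
$$\nu^{\pi,\mu}(i)=\frac1{2d},\qquad\nu^{\pi,\mu}(i,\alpha,y)=\frac{Q_i^{\pi,\mu}(\alpha,y)}{2d}.$$
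This proves $\nu_{\min}\ge1/(32d)$ and the formula for $J$.

The mean of $\alpha$ under $Q_i^{\pi,\mu}$ is $x_i^\pi/2$. Hence $x(\nu^{\pi,\mu})=x^\pi$ for all $\mu$. By Cauchy–Schwarz,
$$\|x(\mu)-x(\mu')\|_\infty\le8d\,\|\mu-\mu'\|.$$
Taking $\mu'=\mu^\star(\pi)$ gives the second part of (8).

Changing $\mu$ to $\mu'$ therefore changes each Bernoulli parameter by at most $\frac12\|\mu-\mu'\|$. This gives Assumption 3 with $L=1$. It also gives $\|\nu^{\pi,\mu}-\nu^{\pi,\mu'}\|_1\le\frac12\|\mu-\mu'\|$, so Assumption 2 holds with $\delta=1/2$.

The same formulas show that $\nu^{\pi,\mu}$ and the rows of $P^{\pi,\mu}$ are 1-Lipschitz in $\pi$, as maps into $\ell_1$. Hence $\mu^\star$ is 2-Lipschitz, and the additional conditions in Assumption 3 of Zeng et al. (2025) hold with $L=2$. ∎

### E.5 Proof of Lemma 5

Let $\xi^{-i}$ be $\xi$ with coordinate $i$ set to zero. Differentiating the average over that coordinate gives
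$$\partial_if_\eta(x)=\frac1{2\eta}\mathbb E\big[f(x+\xi^{-i}+\eta e_i)-f(x+\xi^{-i}-\eta e_i)\big].$$
This expression is continuous in $x$ and bounded in absolute value by $\eta^{-1}\sup_{\mathrm{Box}(x)}|f|$. The first bound follows from $1/d+2/\eta\le24m$.

If $f$ is $H$-Lipschitz, then $f_\eta$ is $H$-Lipschitz, $\|\nabla f_\eta\|_1\le H$, and each $\partial_if_\eta$ is $(H/\eta)$-Lipschitz. On $X$, the map $x\mapsto\langle\nabla f_\eta(x),x\rangle$ is therefore $(H+dH/\eta)$-Lipschitz. So the Lipschitz constant of $\Psi[f]$ is at most $2H/d+2H/\eta\le24mH$. ∎
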